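# A short proof of the convergence and comparison theorem for restricted multiplicative Schwarz methods for M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabben and Szyld proved that, for a nonsingular $M$-matrix $A$, the one-level restricted multiplicative Schwarz (RMS) iteration converges and is at least as fast as the restricted additive Schwarz (RAS) iteration in every weighted max norm whose weight $w>0$ satisfies $Aw>0$. A short, self-contained proof is given. It rests on the observation that an RMS sweep applies the RAS iteration matrix one block of rows at a time. The same argument compares the two spectral radii without the original hypothesis on the Perron vector. It also covers inexact local solves that come from weak regular splittings.

**Key words.** restricted Schwarz methods, domain decomposition, $M$-matrices, comparison theorems

**AMS subject classifications.** 65F10, 65F35, 65M55

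## 1. Introduction.

Let a linear system

$$Ax=b \tag{1}$$

be given, with $A$ a nonsingular $M$-matrix of order $n$, not necessarily symmetric. The restricted Schwarz methods of Tai [10] and of Cai and Sarkis [2] approach (1) by solving problems on overlapping subdomains and keeping only a nonoverlapping part of each correction. Frommer and Szyld [4] proved that the additive version (RAS) converges. Nabben and Szyld [7] treated the multiplicative version (RMS). Their main result [7, Theorems 3.2 and 3.5] says that RMS converges, that it induces a weak regular splitting, and that the iteration matrices satisfy

$$\|T_{RMS}\|_w\le \|T_{RAS}\|_w \qquad\text{whenever } w>0,\ Aw>0 .$$

They also obtain $\rho(T_{RMS})\le\rho(T_{RAS})$, provided that the Perron vector $z$ of $T_{RAS}$ satisfies $z>0$ and $Az\ge0$. For a related comparison of the classical Schwarz methods, see [6].

The proof in [7] is the only one known to us. For $p$ subdomains, it expands the RMS preconditioner into $2^p-1$ terms and finds their signs by an entrywise case analysis and a parity argument. A comparison lemma for splittings then gives the norm inequality. Convergence and weak regularity are obtained separately, using [1, 4].

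In this paper, all of these conclusions are drawn from one vector inequality, proved in a few lines; see section 3. No product is expanded, and neither splitting theory nor Perron–Frobenius theory is used. The hypothesis on the Perron vector, which can fail even for the one-dimensional Laplacian, turns out to be unnecessary. Inexact solves given by weak regular splittings are treated in section 4.

The tools are classical. Lemma 3.1 is the monotonicity argument for comparing Gauss–Seidel with Jacobi iterations, as in Tsitsiklis [11]; that comparison goes back to Stein and Rosenberg [9]. Following a vector through one sweep is also how convergence is proved in [1]. Interpretations of Schwarz methods as Jacobi or Gauss–Seidel iterations on the subdomain unknowns are given in [3, 8]. Our contribution is to notice, through identity (4) below, that the classical argument applies directly to the matrix $T_{RAS}$, whatever the overlap.

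## 2. Notation and the algebraic representation.

Inequalities between vectors or matrices are understood entrywise. A *nonsingular $M$-matrix* has nonpositive off-diagonal entries and a nonnegative inverse. A splitting $A=M-N$ is *weak regular* if $M^{-1}\ge O$ and $M^{-1}N\ge O$.

For $w>0$, put $\|x\|_w=\max_s|x_s|/w_s$. The induced norm of a matrix $X\ge O$ is

$$\|X\|_w=\max_s\,(Xw)_s/w_s. \tag{2}$$

We use two standard facts about an induced norm [5, section 5.6]. First, if $\|X\|<1$, then $(I-X)^{-1}=\sum_{k\ge0}X^k$. Second, $\rho(X)=\lim_k\|X^k\|^{1/k}\le\|X\|$ (Gelfand's formula).

A nonnegative nonsingular matrix has no zero row. Hence, for a nonsingular $M$-matrix $A$, the vectors $w>0$ with $Aw>0$ are exactly the vectors $A^{-1}e$ with $e>0$.

Let $S_{1,0},\dots,S_{p,0}$ be a partition of $\{1,\dots,n\}$ into nonempty sets, and let $S_{i,\delta}\supseteq S_{i,0}$ be arbitrary larger index sets, the overlapping subdomains. The overlap $\delta$ is fixed, and we omit it from the names of the matrices. Let $R_i$ consist of the rows of $I$ indexed by $S_{i,\delta}$. Let $E_i$ be the diagonal matrix with ones in the positions $S_{i,0}$ and zeros elsewhere. Set

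$$A_i=R_iAR_i^T,\qquad B_i=R_i^TA_i^{-1}R_i,\qquad P_i=B_iA,\qquad Q_i=E_iP_i ;$$

the inverses exist by Lemma 2.1 below. The RAS preconditioner is $M_{RAS}^{-1}=\sum_i E_iB_i$, and the two iteration matrices are

$$T_{RAS}=I-M_{RAS}^{-1}A=\sum_{i=1}^pE_i(I-P_i),\qquad T_{RMS}=(I-Q_p)\cdots(I-Q_1). \tag{3}$$

Since $E_i^2=E_i$ and $E_iE_j=O$ for $i\ne j$, we have $E_iT_{RAS}=E_i-Q_i$, that is,

$$I-Q_i=(I-E_i)+E_iT_{RAS}. \tag{4}$$

In words, *the $i$th factor of $T_{RMS}$ overwrites the entries of a vector $x$ in $S_{i,0}$ with those of $T_{RAS}x$, and changes nothing else.*

The following sign properties are well known. We include their proof for completeness.

**Lemma 2.1.** *Let $A$ be a nonsingular $M$-matrix. Then each $A_i$ is nonsingular, $B_i\ge O$, and $I-P_i\ge O$. The matrices $T_{RAS}$, $I-Q_i$, $T_{RMS}$, and $M_{RAS}^{-1}$ are nonnegative, and $M_{RAS}^{-1}$ has no zero row.*

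*Proof.* Take $w>0$ with $Aw>0$, and let $u=R_iw$. Number the indices in $S_{i,\delta}$ first, so that $R_iA=[\,A_i\ \ K\,]$ with $K\le O$. Then $A_iu\ge R_iAw>0$. Write $A_i=\alpha(I-C)$, with $\alpha>0$ so large that $C\ge O$. Then $Cu<u$, so $\|C\|_u<1$ and $A_i^{-1}=\alpha^{-1}\sum_{k\ge0}C^k\ge O$. Therefore $B_i\ge O$ and

$$I-P_i=\begin{bmatrix}O&-A_i^{-1}K\\ O&I\end{bmatrix}\ge O. \tag{5}$$

The remaining signs follow from (3) and (4). Finally, a row of $M_{RAS}^{-1}$ with index in $S_{i,0}$ is a row of $A_i^{-1}$ padded with zeros, so it is nonzero. $\square$

## 3. Convergence of RMS and its comparison with RAS.

In this section, $A$ is a nonsingular $M$-matrix. We first prove the inequality on which the main theorem rests.

**Lemma 3.1.** *If $T_{RAS}\,v\le v$, then $T_{RMS}^k\,v\le T_{RAS}^k\,v$ for all $k\ge1$.*

*Proof.* Apply the factors $I-Q_1,\dots,I-Q_p$ to $v$ in turn. If the current vector $x$ satisfies $x\le v$, as it does at the start, then

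$$T_{RAS}\,x\le T_{RAS}\,v\le v .$$

By (4), the entries written by the next factor are thus at most the corresponding entries of $T_{RAS}v$, and the new vector is again at most $v$. Every entry is written exactly once, so $T_{RMS}v\le T_{RAS}v$.

Since $T_{RAS}\ge O$, the vector $T_{RAS}^kv$ also satisfies the hypothesis. Since $T_{RMS}\ge O$, induction gives

$$T_{RMS}^{k+1}\,v\le T_{RMS}\,T_{RAS}^k\,v\le T_{RAS}^{k+1}\,v. \qquad\square$$

The next theorem contains Theorems 3.2 and 3.5 of [7].

**Theorem 3.2.** *Let $A$ be a nonsingular $M$-matrix, let the overlap be arbitrary, and let $w>0$ satisfy $Aw>0$. Then:*

(i) *$\|T_{RMS}^k\|_w\le\|T_{RAS}^k\|_w<1$ for all $k\ge1$. In particular, $\rho(T_{RMS})\le\|T_{RMS}\|_w<1$.*

(ii) *$\rho(T_{RMS})\le\rho(T_{RAS})<1$.*

(iii) *Exactly one splitting $A=M_{RMS}-N_{RMS}$ has iteration matrix $M_{RMS}^{-1}N_{RMS}=T_{RMS}$. It is given by $M_{RMS}=A(I-T_{RMS})^{-1}$, it is weak regular, and $M_{RMS}^{-1}\ge M_{RAS}^{-1}\ge O$.*

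*Proof.* We have $T_{RAS}v=v-M_{RAS}^{-1}Av$, so Lemma 3.1 applies to every $v$ with $Av\ge0$.

Take $v=w$. Since $M_{RAS}^{-1}$ is nonnegative and has no zero row, $T_{RAS}w<w$. Thus $T_{RMS}^kw\le T_{RAS}^kw<w$, which by (2) is (i). Taking $k$th roots and letting $k\to\infty$ gives (ii).

A splitting $A=M-N$ has iteration matrix $T_{RMS}$ if and only if $M^{-1}A=I-T_{RMS}$. By (ii), this equation has the unique solution $M=A(I-T_{RMS})^{-1}$. Now take for $v$ each column of $A^{-1}$. This gives $T_{RMS}A^{-1}\le T_{RAS}A^{-1}$, and hence

$$M_{RMS}^{-1}=(I-T_{RMS})A^{-1}\ge(I-T_{RAS})A^{-1}=M_{RAS}^{-1}\ge O .$$

Together with $T_{RMS}\ge O$, this proves (iii). $\square$

Part (ii) applies in cases that the spectral comparison of [7] excludes.

*Example 3.3.* Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $9$. Take $S_{1,0}=\{1,2,3\}$ and $S_{2,0}=\{4,\dots,9\}$, and enlarge each by two nodes, so that $S_{1,2}=\{1,\dots,5\}$ and $S_{2,2}=\{2,\dots,9\}$. The local solves are linear interpolations, and

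$$(T_{RAS}\,x)_s=\begin{cases} s\,x_6/6, & s\le3,\\ (10-s)\,x_1/9, & s\ge4.\end{cases}$$

This matrix has rank two, and its nonzero eigenvalues are $\pm\sqrt6/9$. Its Perron vector, unique up to scaling, is

$$z=(\sqrt6,\,2\sqrt6,\,3\sqrt6,\,6,\,5,\,4,\,3,\,2,\,1)^T .$$

Since $(Az)_4=7-3\sqrt6<0$, the hypothesis in [7] fails. Nevertheless $\rho(T_{RMS})=2/27<\sqrt6/9$, in agreement with (ii).

The classical multiplicative Schwarz method has iteration matrix $T_{MS}=(I-P_p)\cdots(I-P_1)$. For completeness, we also recover its comparison with RMS [7, Theorem 3.8]. The induction below is that of [1, 7]. Running it over $k$ sweeps removes the need for the eigenvector lemma used there.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.2, $\|T_{MS}^k\|_w\le\|T_{RMS}^k\|_w$ for all $k\ge1$, and $\rho(T_{MS})\le\rho(T_{RMS})$.*

*Proof.* Lemma 2.1, applied to $A^T$, gives $I-AB_i\ge O$. Suppose that $Ax\ge0$ and $x\le y$, and put $x'=(I-P_i)x$. Then $Ax'=(I-AB_i)Ax\ge0$. Moreover, $P_ix=B_iAx\ge0$, so

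$$x'\le x-E_iP_ix=(I-Q_i)x\le(I-Q_i)y .$$

Starting from $x=y=w$ and repeating this step through $k$ sweeps, we obtain $T_{MS}^kw\le T_{RMS}^kw$. Both matrices are nonnegative, so (2) and Gelfand's formula finish the proof. $\square$

## 4. Inexact subdomain solves.

Suppose now that each $A_i^{-1}$ is replaced by an approximation $\tilde A_i^{-1}$ in the definition of $B_i$, and hence in (3). As in [7], we require that $A_i=\tilde A_i-(\tilde A_i-A_i)$ be a weak regular splitting, that is,

$$\tilde A_i^{-1}\ge O,\qquad I-\tilde A_i^{-1}A_i\ge O,\qquad i=1,\dots,p. \tag{6}$$

The following result contains Theorems 4.1 and 4.2 of [7], again with no hypothesis on the Perron vector.

**Theorem 4.1.** *Let $A$ be a nonsingular $M$-matrix, and let RAS and RMS use the same inexact solves, satisfying (6). Then all conclusions of Theorem 3.2 hold for these two methods.*

*Proof.* Identity (4) does not depend on the choice of the matrices $B_i$. By (6), we still have $B_i\ge O$, and (5) becomes

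$$I-P_i=\begin{bmatrix}I-\tilde A_i^{-1}A_i&-\tilde A_i^{-1}K\\ O&I\end{bmatrix}\ge O .$$

Also, $\tilde A_i^{-1}$ has no zero row. Thus the conclusions of Lemma 2.1 remain valid, and the proofs of Lemma 3.1 and Theorem 3.2 apply unchanged. $\square$

## REFERENCES

[1] M. Benzi, A. Frommer, R. Nabben, and D. B. Szyld, *Algebraic theory of multiplicative Schwarz methods*, Numer. Math., 89 (2001), pp. 605–639.

[2] X.-C. Cai and M. Sarkis, *A restricted additive Schwarz preconditioner for general sparse linear systems*, SIAM J. Sci. Comput., 21 (1999), pp. 792–797.

[3] E. Efstathiou and M. J. Gander, *Why restricted additive Schwarz converges faster than additive Schwarz*, BIT, 43 (2003), pp. 945–959.

[4] A. Frommer and D. B. Szyld, *An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms*, SIAM J. Numer. Anal., 39 (2001), pp. 463–479.

[5] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge, 1985.

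[6] R. Nabben, *Comparisons between multiplicative and additive Schwarz iterations in domain decomposition methods*, Numer. Math., 95 (2003), pp. 145–162.

[7] R. Nabben and D. B. Szyld, *Convergence theory of restricted multiplicative Schwarz methods*, SIAM J. Numer. Anal., 40 (2003), pp. 2318–2336.

[8] A. St-Cyr, M. J. Gander, and S. J. Thomas, *Optimized multiplicative, additive, and restricted additive Schwarz preconditioning*, SIAM J. Sci. Comput., 29 (2007), pp. 2402–2425.

[9] P. Stein and R. L. Rosenberg, *On the solution of linear simultaneous equations by iteration*, J. London Math. Soc., 23 (1948), pp. 111–118.

[10] X.-C. Tai, *A space decomposition method for parabolic problems*, Numer. Methods Partial Differential Equations, 14 (1998), pp. 27–46.

[11] J. N. Tsitsiklis, *A comparison of Jacobi and Gauss–Seidel parallel iterations*, Appl. Math. Lett., 2 (1989), pp. 167–170.
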